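# A STRONGLY POLYNOMIAL ALGORITHM FOR STOCHASTIC SHORTEST PATH PROBLEMS

Claude

*Autonomous unpublished manuscript*

We give a deterministic, strongly polynomial algorithm for the stochastic shortest path problem with finitely many states and controls. Its number of arithmetic operations is bounded by a polynomial in the number of state-control pairs, whatever the costs and transition probabilities. Costs may have either sign. Provided the destination is reachable from every state and there is no negative stochastic cycle, the algorithm returns an exactly optimal proper policy; it also detects a violation of either condition. It follows that finite Markov decision problems can be solved in strongly polynomial time under the discounted criterion, with the discount factor as part of the input, and under the average cost criterion.

## 1. Introduction

Two facts underlie the theory of shortest paths in a graph whose arcs have lengths of either sign and whose cycles have positive length. The first is that the shortest distances are the only solution of Bellman's equation. The second is that this equation can be solved, by the Bellman–Ford method, in a number of operations that depends only on the size of the graph.

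In the stochastic shortest path problem, a decision at a node determines only the distribution of the next node. Bertsekas and Tsitsiklis [2] extended the first fact to this setting. The second has remained open. The problem is a linear program, so it is solvable in polynomial time, but the known polynomial operation counts grow with the numerical data. Guillot and Stauffer [9] single out the existence of a strongly polynomial algorithm as a major open question. The question is open even for discounted problems, which are a special case [10], [21].

We answer it affirmatively. For finite state and control sets, we give deterministic, strongly polynomial algorithms for the following tasks:

(a) Finding the optimal costs and an optimal proper policy under the assumptions of [2].

(b) More generally, assuming only that a proper policy exists, either detecting a negative stochastic cycle or finding a best proper policy.

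(c) Finding an optimal policy in any discounted problem, with the discount factor as input, and in any average cost problem.

We summarize what was known for problems with $m$ state-control pairs and discount factor $\alpha$. Ye [20] gave an interior point method whose operation count is polynomial in $m$ and $\log(1/(1-\alpha))$. He later proved bounds polynomial in $m$ and $1/(1-\alpha)$ for policy iteration and the simplex method [21]. See [7] for recent work on exact solution of discounted problems. Strongly polynomial algorithms were known for deterministic transitions [14], [15], and for linear programs with two nonzero entries per row or column [4]. In the negative direction, policy iteration can take exponentially many steps [6], and it is not polynomial even for deterministic problems [22]. A recent preprint [10] shows that Markov decision problems can have exponential straight line complexity. This rules out a strongly polynomial bound for the direct use of path-following interior point methods with self-concordant barriers.

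Our algorithm adds a constant $\theta$ to every cost and studies the set of nonnegative reduced cost vectors as $\theta$ decreases to zero. It rests on two observations. First, when costs are nonnegative, the approximate shape of this set can be found by $n$ rounds of *deterministic* shortest path computations, where $n$ is the number of states. Second, a feasible cost vector is equivalent to some unknown nonnegative one, whose orders of magnitude can be learned. We keep a guess for that vector and search for a value of $\theta$ at which the guess ceases to predict the correct shape. Each such value corrects the guess, and at most $m^2+m$ corrections can occur. The values of $\theta$ in between are never traversed.

Several ingredients come from earlier work. The search is Megiddo's parametric method [12]. Rounding a suitably scaled linear program to short data goes back to Tardos [18]. Counting events that permanently settle an order of magnitude is in the spirit of [18] and of Vavasis and Ye [19]. Our vector of coordinatewise maximal slacks is analogous to the max central path of [1]. Lemma 1 is a stochastic counterpart of cost balancing in directed graphs [13], [17]. To our knowledge, that lemma and the scheme for correcting the guess are new.

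The degree of our polynomial is large, and we make no claim of practical efficiency. The results do not cover the infinite control sets allowed in [2], stochastic games, or general linear programs.

## 2. Problem formulation

The states are $1,\ldots,n$. State $i$ has a finite nonempty control set $U(i)$. These sets are disjoint and contain $m$ controls in all, and $i(a)$ denotes the state of control $a$. Control $a$ has cost $c_a$ and leads to state $j$ with probability $p_{aj}$. The *transition graph* has an arc from $i(a)$ to $j$ for each pair $(a,j)$ with $p_{aj}>0$. Define the $m\times n$ matrix $A$ by

$$
(Ax)_a=x_{i(a)}-\sum_j p_{aj}x_j=\sum_j p_{aj}\bigl(x_{i(a)}-x_j\bigr). \tag{1}
$$

Vector inequalities are coordinatewise, $e$ is a vector of ones, and $\|\cdot\|$ is the maximum norm.

In a stochastic shortest path problem, state 1 is the destination. It has one control, which costs nothing and stays at 1. A stationary policy $\mu$ selects a control at each state. It is *proper* if it reaches state 1 with probability one from every state, and then $x(\mu)$ denotes its vector of expected total costs. A proper policy exists exactly when every state has a path to 1 in the transition graph.

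*Assumption 1.* A proper policy exists, and every other stationary policy that is not proper has expected total cost $+\infty$ from some state.

This is the assumption of [2]. By [2, Proposition 2], it implies that the optimal cost vector $x^*$, taken over all policies, equals $x(\mu)$ for some proper $\mu$. It also implies that $x_1^*=0$ and $x_i^*=\min_{a\in U(i)}[c_a+\sum_jp_{aj}x_j^*]$. In particular, $x^*$ belongs to

$$
S=\{x \mid x_1=0,\ Ax\le c\}.
$$

Thus Assumption 1 implies the following weaker condition.

*Assumption 2.* A proper policy exists and $S$ is nonempty.

A *circulation* is a vector $f\ge0$ with $A^\top f=0$. By Farkas' lemma and $Ae=0$, the set $S$ is empty exactly when some circulation has $c^\top f<0$. We call such an $f$ a *negative stochastic cycle*. Assumption 2, which is used in [9], allows cycles of zero cost.

**Model of computation.** An algorithm is *strongly polynomial* [8] if it uses a number of additions, subtractions, multiplications, divisions and comparisons polynomial in $m$, and if on rational input all its intermediate numbers have length polynomial in that of the input.

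Our subroutines keep two kinds of numbers, *scalars* and *costs*. Transition probabilities and integer constants are scalars, and all operations among scalars are permitted. Costs may be added, subtracted, compared, and multiplied by scalars. A scalar may be used as a cost, but a cost influences scalars only through the outcomes of comparisons. Once these outcomes are fixed, every computed cost is therefore an affine function of the input costs.

We call such an algorithm *affine* if it satisfies two further conditions:

(i) Its number of operations is polynomial in $m$.

(ii) For rational probabilities of total length $\ell$, all scalars and all coefficients of these affine functions have length polynomial in $m$ and $\ell$.

An affine algorithm is strongly polynomial. Moreover, polynomially many calls to a fixed collection of affine algorithms, with costs passed from one call to the next, again form an affine algorithm. To verify (ii), write each affine map over a common denominator and note that lengths grow additively under composition.

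**Slack vectors.** In this paragraph there is no destination, and the transition graph is assumed strongly connected. Call $d,d'\in\mathbb R^m$ *equivalent* if $d-d'$ lies in the range of $A$. Let

$$
D(d)=\{r\ge0\mid r\text{ is equivalent to }d\}.
$$

Choosing controls uniformly at random gives an irreducible Markov chain, and hence a circulation $f$ with all coordinates positive. Since $f^\top r=f^\top d$ on $D(d)$, this set is compact. When it is nonempty, define its *width vector* $z(d)$ by

$$
z_a(d)=\max_{r\in D(d)}r_a .
$$

Equivalent vectors have the same width vector, and $d\le z(d)$ when $d\ge0$. If $D(d)\ne\emptyset$ and $t>0$, then

$$
d\le td'\quad\Longrightarrow\quad D(d')\neq\emptyset\ \text{ and }\ z(d)\le t\,z(d'), \tag{2}
$$

because $r\in D(d)$ implies $(r+td'-d)/t\in D(d')$. By averaging one maximizer for each coordinate, we also see that

$$
\text{some } r\in D(d)\text{ satisfies } z(d)/m\le r\le z(d). \tag{3}
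$$

Throughout, we put

$$
K=(3mn^2)^n .
$$

This number is large, but it is independent of the data and has only polynomially many digits.

## 3. Main results

PROPOSITION 1. *There is a deterministic, strongly polynomial algorithm that takes a stochastic shortest path problem with finite state and control sets and decides whether Assumption 2 holds. If it does, the algorithm returns a proper policy $\mu$, together with $x(\mu)$, such that*

$$
x(\mu)\le x(\nu)\qquad\text{for every proper }\nu .
$$

*Under Assumption 1, $x(\mu)=x^*$ and $\mu$ is optimal among all policies.*

We derive this in §4 from the next result, which contains the main difficulty.

PROPOSITION 2. *Suppose that the transition graph is strongly connected. There is an affine algorithm that, given $c\in\mathbb R^m$, finds a solution of $Ax\le c$ or reports correctly that none exists.*

PROOF. We need three lemmas. The first approximates the width vector when a point of $D(d)$ is known. The second finds a point of $D(d)$ when the width vector is approximately known. The third is the search procedure.

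LEMMA 1. *There is an affine algorithm that, given $d\ge0$, computes a vector $B(d)\in D(d)$ with*

$$
B(d)\le z(d)\le K\,B(d). \tag{4}
$$

PROOF. Start with $\sigma=d$ and perform the following pass $n$ times. Give the arc associated with $(a,j)$ the length $\sigma_a/p_{aj}$, and compute all shortest distances $\delta(i,t)$. Replace $\sigma$ by

$$
\sigma'=\sigma-Ax,\qquad\text{where } x_i=\frac1{2n^2}\sum_{t=1}^n\delta(i,t).
$$

Each pass is affine, for instance with the Floyd–Warshall method. Let $B(d)$ be the final vector.

Consider one pass and a control $a\in U(i)$. The triangle inequality gives $p_{aj}(\delta(i,t)-\delta(j,t))\le\sigma_a$ for all $j$ and $t$. Thus each $t\ne i$ contributes at most $n\sigma_a/(2n^2)$ to $(Ax)_a$. The target $t=i$ contributes $-\sum_jp_{aj}\delta(j,i)/(2n^2)$. Hence

$$
\sigma'_a\ \ge\ \frac{\sigma_a}{2}+\frac1{2n^2}\sum_jp_{aj}\,\delta(j,i). \tag{5}
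$$

All iterates therefore lie in $D(d)$, which proves the left inequality of (4).

Write $z=z(d)$. We next claim that if both $r$ and $r+Ay$ lie in $D(d)$, then

$$
p_{aj}\bigl(y_j-y_{i(a)}\bigr)\le z_a\qquad\text{for all }a,j. \tag{6}
$$

To see this, fix $a\in U(i)$ and put $\hat y_l=\min\{y_l,y_i\}$. Let $b\in U(l)$. If $y_l\le y_i$, then $(A\hat y)_b\ge(Ay)_b\ge-r_b$. Otherwise $\hat y_l$ is a largest coordinate of $\hat y$, so $(A\hat y)_b\ge0$. Thus $r+A\hat y\in D(d)$, and

$$
z_a\ge(r+A\hat y)_a=(r+Ay)_a+\sum_jp_{aj}\max\{y_j-y_i,0\}.
$$

This proves (6).

Let $K_k=(3mn^2)^k$. We show by induction that after $k$ passes there is a set $Z$ of $k$ states such that

$$
z_b\le K_k\sigma_b\qquad\text{whenever }i(b)\in Z. \tag{7}
$$

The algorithm does not need to know $Z$. The case $k=0$ is vacuous. Suppose that (7) holds with $k<n$, and let $\sigma'$ be the next iterate. By (5), $z_b\le2K_k\sigma'_b\le K_{k+1}\sigma'_b$ for the controls of states in $Z$. It remains to find one more state.

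By (3), there is $y$ with $\sigma'+Ay\ge z/m$, and (6) applies to this $y$. Choose a state $i\notin Z$ with the smallest $y_i$. Given any state $j$, follow a shortest path from $j$ to $i$ up to its first state $t$ outside $Z$, possibly $t=j$. Each arc $(l,l')$ traversed belongs to a control $b$ of a state in $Z$. By (6) and (7),

$$
y_{l'}-y_l\le z_b/p_{bl'}\le K_k\,\sigma_b/p_{bl'} .
$$

Summing along the path gives $y_i-y_j\le y_t-y_j\le K_k\delta(j,i)$. For every $a\in U(i)$, equations (1) and (5) now yield

$$
\frac{z_a}{m}\le\sigma'_a+(Ay)_a\le\sigma'_a+K_k\sum_jp_{aj}\delta(j,i)\le(1+2n^2K_k)\,\sigma'_a .
$$

Hence $z_a\le K_{k+1}\sigma'_a$, and $i$ can be added to $Z$. The case $k=n$ is the right inequality of (4). Q.E.D.

LEMMA 2. *There is an affine algorithm that, given cost vectors $d$ and $\sigma$ with all $\sigma_a>0$, either returns an element of $D(d)$ or gives up. It does not give up if $D(d)\neq\emptyset$ and*

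$$
\frac{\sigma}{10K^5}\le z(d)\le10K^5\sigma . \tag{8}
$$

PROOF. The argument consists of scaling and rounding, and is given in the Appendix.

LEMMA 3. *Consider an affine algorithm that has a cost $\theta>0$ among its inputs and answers yes or no. Fix its other inputs, and suppose that it answers yes at a given $\theta_0>0$. Then an affine algorithm can find $0\le\theta_-<\theta_+\le\theta_0$ such that:*

(a) *The answer at $\theta_+$ is yes.*

(b) *Either $\theta_-=0$ or the answer at $\theta_-$ is no.*

(c) *On the open interval $(\theta_-,\theta_+)$, the answer is constant and every output cost is an affine function of $\theta$.*

*The answer and the functions in* (c) *are also computed. The answer need not be monotone in $\theta$.*

PROOF. We use the method of [12]. Start with $\theta_-=0$ and $\theta_+=\theta_0$. Simulate the given algorithm with $\theta$ unspecified, storing each cost as $v+\beta\theta$, where $v$ is a cost and $\beta$ is a scalar.

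A comparison of costs asks for the sign of such an expression. If $\beta=0$, or if the root $-v/\beta$ lies outside $(\theta_-,\theta_+)$, the sign is constant on that interval. Otherwise, run the given algorithm separately at the root. Replace $\theta_+$ by the root if the answer is yes, and replace $\theta_-$ by it if the answer is no. The sign is constant on the new open interval, and the simulation continues.

Properties (a) and (b) hold throughout. The simulation agrees with the true run for every $\theta$ in the final open interval, which gives (c). If one run takes at most $R$ operations, the search takes $O(R^2)$. Each root comes directly from one simulated expression, so it is an affine function of the other input costs with coefficients of polynomial length. The search is therefore affine. Q.E.D.

We can now describe the algorithm of Proposition 2. It suffices to find $r\in D(c)$, since Gaussian elimination then gives $x$ with $Ax=c-r$.

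**The trial.** Given a *guess* $g\ge0$ in $\mathbb R^m$ and a number $\theta>0$, the *trial at $\theta$* consists of three steps.

1. Compute $\sigma=B(g+\theta e)$. Its coordinates are positive by (4).
2. Apply Lemma 2 to $c+\theta e$ and $\sigma$. If it gives up, answer no.
3. Otherwise, let $r\in D(c+\theta e)$ be the vector returned, and compute $s=B(r)$. Answer yes if and only if both of the following hold:

$$
s\le2K^2\sigma, \tag{9}
$$

$$
g\le4K^5s. \tag{10}
$$

The trial is affine in $(c,g,\theta)$. Whenever step 3 is reached, Lemma 1 gives

$$
\sigma\le z(\sigma)=z(g+\theta e)\le K\sigma,\qquad s\le z(s)=z(c+\theta e)\le Ks. \tag{11}
$$

The answer at $\theta_0=1+2\|c\|+\|g\|$ is always yes. Indeed,

$$
\tfrac14(g+\theta_0e)\le c+\theta_0e\le2(g+\theta_0e),
$$

so (2) and (4) give $\sigma/4\le z(c+\theta_0e)\le2K\sigma$. Thus step 2 succeeds and (9) holds. Also $g\le4(c+\theta_0e)\le4Ks$, which gives (10).

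**The algorithm.** Start with $g=0$ and perform at most $m^2+m+1$ rounds. In each round, apply Lemma 3 to the trial, with $\theta_0$ as above.

Suppose first that $\theta_-=0$ and the answer on $(0,\theta_+)$ is yes. On this interval, $r$ is an affine function $r(\theta)\in D(c+\theta e)$. By continuity, $r(0)\in D(c)$. Return this vector and stop.

In every other case we obtain positive numbers $\theta,\theta'$ such that

$$
\theta/2\le\theta'<\theta,\qquad\text{the answer is yes at }\theta\text{ and no at }\theta'. \tag{12}
$$

If the answer on the open interval is no, take $\theta=\theta_+$ and $\theta'=(\theta_-+\theta_+)/2$. If it is yes, take $\theta'=\theta_-$ and $\theta=\min\{2\theta_-,(\theta_-+\theta_+)/2\}$.

Run the trial at $\theta'$. If it gives up in step 2, report infeasibility. Otherwise, denote its vectors by $\sigma'$ and $s'$, and correct the guess in one of two ways.

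- *Erasing.* If $g_a>4K^5s'_a$ for some $a$, set $g_a=0$ for one such $a$.
- *Filling.* Otherwise, set $g_a=Ks'_a$ for every $a$ with $g_a=0$, and leave the other coordinates unchanged.

If all rounds end without returning a vector, report infeasibility.

This algorithm is affine, and any vector it returns belongs to $D(c)$. We must show that it returns a vector whenever $D(c)$ is nonempty. So fix $\bar c\in D(c)$ for the rest of the proof. Note that $z(c+te)=z(\bar c+te)\ge\bar c+te$ for all $t\ge0$.

**The trial at $\theta'$ reaches step 3.** Let $\sigma,s$ be the vectors of the successful trial at $\theta$. From (9), (2) and (11),

$$
z(c+\theta e)\le2K^2z(g+\theta e).
$$

Since $\theta e\le z(c+\theta e)\le Ks$, inequality (10) gives $g+\theta e\le5K^5s$. Therefore

$$
z(g+\theta e)\le5K^5z(c+\theta e).
$$

Both $g$ and $\bar c$ are nonnegative. By (2) and (12), replacing $\theta$ by $\theta'$ multiplies each coordinate of either width vector by a factor between $1/2$ and $1$. Together with $\sigma'\le z(g+\theta'e)\le K\sigma'$, this gives

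$$
\frac{\sigma'}{10K^5}\le z(c+\theta'e)\le4K^3\sigma'. \tag{13}
$$

Thus (8) holds, and the trial does not give up. Its vector $s'$ satisfies

$$
\bar c+\theta'e\le Ks'\le4K^4\sigma'. \tag{14}
$$

**The number of corrections.** By the left inequality of (14), the following property holds at all times:

$$
\text{for every }a,\quad\text{either } g_a=0\ \text{ or }\ g_a\ge\bar c_a . \tag{15}
$$

Call a control $a$ *settled* if

$$
0<g_a\le4K^4\bar c_a .
$$

The algorithm cannot recognize settled controls, but it never changes their coordinates. Filling does not touch a positive coordinate. Erasing does not apply either, because (14) gives $g_a\le4K^5s'_a$ for a settled $a$.

We claim that every filling settles a new control. When filling occurs, (10) holds at $\theta'$, so (9) fails there. Suppose that $\bar c_a\le\sigma'_a$ for all $a$ with $g_a=0$. Then (15) and (11) give

$$
\bar c+\theta'e\le g+\theta'e+\sigma'\le2K\sigma' .
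$$

By (2) and (11), this implies

$$
s'\le z(\bar c+\theta'e)\le2K\,z(\sigma')\le2K^2\sigma',
$$

contradicting the failure of (9). Hence some $a$ has $g_a=0$ and $\bar c_a>\sigma'_a$. By (14), its new value satisfies

$$
0<Ks'_a\le4K^4\sigma'_a<4K^4\bar c_a ,
$$

so $a$ becomes settled.

There are consequently at most $m$ fillings. Each erasure removes a positive coordinate of $g$, so none precedes the first filling and at most $m$ can occur in a row. There are at most $m^2+m$ corrections in total, and one of the rounds must return a vector. Q.E.D.

The next example shows how Lemma 1 copes with probabilities of arbitrarily small size.

EXAMPLE 1. Take three states with one control each, and let $0<\epsilon<1/2$. States 1 and 3 move to state 2. State 2 moves to 1 with probability $\epsilon$ and to 3 otherwise. For $d=(0,0,1)$,

$$
D(d)=\{r\ge0\mid \epsilon r_1+r_2+(1-\epsilon)r_3=1-\epsilon\},
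$$

so $z_1(d)=(1-\epsilon)/\epsilon$. The first pass leaves $\sigma_1=0$ and produces $\sigma_2=(1-\epsilon)/9$. The only arc into state 1 then has length $(1-\epsilon)/(9\epsilon)$. By (5), the second pass gives $\sigma_1\ge z_1(d)/162$, however small $\epsilon$ is.

Apart from the compactness of $D(d)$, Lemma 1 is the only part of the proof that uses the stochastic structure of $A$.

## 4. Recovering an optimal policy

We first pass from feasibility to optimization of one parameter.

LEMMA 4. *Suppose that the transition graph is strongly connected. Let $w\in\{0,1\}^m$ and $\Lambda>0$ be given, and suppose that*

$$
\lambda^*=\max\{\lambda\mid Ax\le c-\lambda w\text{ has a solution}\}
$$

*exists and lies in $(-\Lambda,\Lambda)$. Then $\lambda^*$ and a corresponding $x$ can be computed by an affine algorithm.*

PROOF. Apply Lemma 3, with $\theta_0=2\Lambda$, to the algorithm of Proposition 2 for the cost vector $c-(\Lambda-\theta)w$. The answer is yes exactly when $\theta\ge\theta^*=\Lambda-\lambda^*$, and $\theta^*>0$. Properties (a) and (b) give $\theta_-<\theta^*\le\theta_+$. Property (c) then forces $\theta_+=\theta^*$. One more use of Proposition 2 gives $x$. Q.E.D.

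PROOF OF PROPOSITION 1. A graph search decides whether a proper policy exists, so assume that one does.

Suppose that $S\ne\emptyset$. Iterating the inequalities $Ax\le c$ along a proper policy $\nu$ shows that

$$
x\le x(\nu)\qquad\text{for all }x\in S. \tag{16}
$$

The set $S$ is closed, bounded above, and closed under coordinatewise maximum. It therefore has a greatest element $\hat x$. Call a control *tight* if $(A\hat x)_a=c_a$.

Every state has a path to 1 along arcs of tight controls. Otherwise, let $Q$ be the set of states without such a path. Tight controls of states in $Q$ lead only to $Q$. Increasing $\hat x$ by a small constant on $Q$ would then preserve all the inequalities, contrary to maximality.

A backward search from state 1 now selects a tight control at each state and produces a proper policy $\mu$. Tightness gives $x(\mu)=\hat x$, and (16) shows that $\mu$ is a best proper policy. Under Assumption 1, $x^*$ lies in $S$ and is the cost vector of a proper policy, so $x^*=\hat x$.

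It remains to test whether $S$ is empty and to compute $\hat x$. Let $q$ be the smallest positive transition probability. From any state, a proper policy reaches the destination within $n$ steps with probability at least $q^n$. Hence, if $S\neq\emptyset$,

$$
\|\hat x\|<\Lambda:=1+n\|c\|/q^n .
$$

Replace the control at state 1 by a zero-cost control that leads to each state with probability $1/n$, and let $w$ be the indicator vector of this control. The new transition graph is strongly connected. After the normalization $x_1=0$, the new system $Ax\le c-\lambda w$ says that

$$
x\in S\qquad\text{and}\qquad\lambda\le\frac1n\sum_ix_i .
$$

For $\lambda=-\Lambda$, it is solvable exactly when $S\neq\emptyset$, and Proposition 2 decides this. If it is solvable, then $\lambda^*=\frac1n\sum_i\hat x_i$, and $\hat x$ is the only normalized solution at $\lambda^*$. Lemma 4 computes it. Q.E.D.

We finish with the other standard criteria. Here no state is distinguished as a destination.

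PROPOSITION 3. *For a Markov decision problem with finite state and control sets, the optimal costs and an optimal stationary policy can be computed in strongly polynomial time under either of the following criteria:*

(a) *Expected discounted cost, with the discount factor $\alpha\in[0,1)$ as part of the input.*

(b) *Long-run expected average cost, with no assumption on the chain structure.*

PROOF. (a) Multiply all transition probabilities by $\alpha$, and send the remaining probability to a new destination. Every stationary policy is then proper, so Assumption 1 holds and Proposition 1 applies.

(b) An optimal stationary policy exists [3], [16], so it suffices to compare stationary policies.

Suppose first that the transition graph is strongly connected, and take $w=e$. By linear programming duality, $\lambda^*$ is the minimum of $c^\top f$ over circulations with $e^\top f=1$. Thus Lemma 4 applies with $\Lambda=1+\|c\|$, and every recurrent class of every stationary policy has average cost at least $\lambda^*$.

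Let $x$ be the solution returned. By complementary slackness, a minimizing circulation uses only controls with $(Ax)_a=c_a-\lambda^*$. Hence there is a nonempty set $Q$ in which every state has such a control leading only to $Q$. The largest such set is found by repeatedly deleting states that lack one. Use these controls on $Q$. At every other state, use a control with an arc that is one step closer to $Q$. The resulting policy has average cost $\lambda^*$ from every state.

For a general graph, we use the standard decomposition into end components [5]. An *end component* is a set of states, each with a nonempty subset of its controls, such that these controls lead only into the set and make it strongly connected. The maximal end components are disjoint and can be found from the positions of the nonzero probabilities in polynomial time. Every recurrent class of a stationary policy lies, with its controls, in one of them.

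Solve each maximal end component $C$ as above, and let $\lambda_C$ be its optimal average cost. Form a stochastic shortest path problem in which the original controls cost nothing and each state of each $C$ has an additional stopping control. This control costs $\lambda_C$ and leads to a new destination. Any stationary policy $\nu$ of the original problem becomes proper if we stop on its recurrent classes, and the resulting cost is at most the average cost of $\nu$. No circulation uses a stopping control, so Assumption 2 holds. Proposition 1 gives a best proper policy $\mu$, and $v=x(\mu)$ is a lower bound on the optimal average cost.

We have $v_{i(a)}\le\sum_jp_{aj}v_j$ for every original control. By strong connectivity, $v$ is therefore constant on each $C$. In particular, $v=\lambda_C$ throughout any component in which $\mu$ stops at some state. On these components use their optimal average cost policies, and elsewhere use $\mu$. This policy reaches one of these components with probability one, and its expected average cost is $v$. Q.E.D.

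## Appendix: Proof of Lemma 2

Put $L=10mK^5$. If (8) holds, then by (3) there is $r^0\in D(d)$ with

$$
1/L\le r^0_a/\sigma_a\le L\qquad\text{for all }a. \tag{17}
$$

We parametrize the vectors equivalent to $d$ so that this margin survives rounding.

**Elimination.** Perform Gaussian elimination on the columns of $A$ as follows. At step $j$, take a remaining nonzero column $v$ and choose a row $b_j$ that maximizes $|v_a|/\sigma_a$. This requires only comparisons between costs of the form $|v_a|\sigma_b$ and $|v_b|\sigma_a$. Set $v^j=v/v_{b_j}$. Subtract multiples of $v^j$ from the other remaining columns, and from $d$, to make their entries in row $b_j$ zero.

We obtain a basis $v^1,\ldots,v^k$ of the range of $A$, with $k\le n$, and a vector $d'$ equivalent to $d$ that vanishes in rows $b_1,\ldots,b_k$. Once the pivots are fixed, the entries of the $v^j$ and the coefficients of the map $d\mapsto d'$ are, up to sign, ratios of minors of $A$. This step is therefore affine.

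The vectors equivalent to $d$ are exactly

$$
r(y)=d'+\sum_{j=1}^ky_j\,\sigma_{b_j}v^j,\qquad y\in\mathbb R^k. \tag{18}
$$

They satisfy $r_a(y)/\sigma_a=(h+My)_a$, where

$$
h_a=d'_a/\sigma_a,\qquad M_{aj}=v^j_a\,\sigma_{b_j}/\sigma_a .
$$

The pivot rule gives $|M_{aj}|\le1$. Moreover, $h_{b_j}=0$, $M_{b_jj}=1$, and $M_{b_jl}=0$ for $l>j$.

Suppose that $r^0=r(y^0)$ satisfies (17). Row $b_j$ gives $|y^0_j|\le L+\sum_{l<j}|y^0_l|$, so $\sum_j|y^0_j|\le(2^k-1)L$. With $H=2^nL$, it follows that

$$
\|y^0\|\le H,\qquad\|h\|\le H. \tag{19}
$$

**Rounding.** If $|d'_a|>H\sigma_a$ for some $a$, give up. Otherwise, put

$$
\eta=\frac1{2L(1+nH)} .
$$

Find $\tilde h$ and $\tilde M$ whose entries are integer multiples of $\eta$ and lie within $\eta$ of the entries of $h$ and $M$. Each entry is found by $O(\log(H/\eta))=O(n\log(2m))$ bisection steps. A step compares $d'_a$ or $v^j_a\sigma_{b_j}$ with a scalar multiple of $\sigma_a$, so no cost is ever divided by another cost.

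Now consider the system

$$
\tilde h+\tilde My\ge\frac1{2L}\,e,\qquad\|y\|\le H. \tag{20}
$$

Its data are rational scalars whose length is polynomial in $m$ alone. A rational system of linear inequalities can be solved, or shown to be infeasible, in time polynomial in its length [11], [8]. Apply such an algorithm to (20). If the system is infeasible, give up. Otherwise, return $r(y)$ for the solution $y$ found. The $y_j$ are scalars of polynomial length, so (18) shows that the whole procedure is affine.

**Correctness.** For $\|y\|\le H$, we have

$$
\|(\tilde h+\tilde My)-(h+My)\|\le\eta(1+nH)=\frac1{2L}.
$$

Every solution of (20) therefore has $h+My\ge0$, that is, $r(y)\in D(d)$. Conversely, suppose that (8) holds. By (19), the procedure does not give up at its first test, and by (17) and (19), $y^0$ solves (20). Hence a vector is returned. Q.E.D.
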